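# The Optimal Cost Ratio of Newton-PCG Algorithms for Every Order of Newton's Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton-PCG algorithms save work by using one Cholesky factorization as a preconditioner for several steps. Zhong bounded their linear algebra cost, relative to that of Newton's method, in terms of an upper bound on Newton's order of convergence. That bound shows a saving only below a critical order $O(\sqrt n)$, where $n$ is the dimension. We consider a nondegenerate minimizer with a locally Lipschitz Hessian, and assume only that Newton's method has order at least $\alpha\ge2$. A local algorithm that is not given $\alpha$ is shown to have cost ratio, at equal accuracy, at most an explicit number $\nu^*(n,\alpha)\sim\ln\alpha/(\ln\alpha+\ln n)$. This is strictly smaller than Zhong's bound whenever that bound shows a saving, and the critical order becomes exponential in $n$. For $n\ge100$ and every $\alpha\ge2$, the value $\nu^*(n,\alpha)$ is exactly optimal in the worst case among deterministic methods that access the Hessian through factorizations and PCG-type products at their classical prices.

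**Key words:** Newton's method, Preconditioned conjugate gradient method, Cost ratio, Lower bound

## 1 Introduction

This paper concerns local methods for the problem

$$\min f(x),\quad x\in R^n. \tag{1.1}$$

Write $g=\nabla f$ and $H=\nabla^2f$, and let $N(x)=x-H(x)^{-1}g(x)$ be the Newton mapping. We use three assumptions.

**Assumption 1.** $x^*$ solves (1.1), and $H(x^*)$ is positive definite.

**Assumption 2.** $H$ is Lipschitz continuous near $x^*$.

**Assumption 3.** For some $\alpha\ge2$ and $M>0$, $\|N(x)-x^*\|\le M\|x-x^*\|^\alpha$ near $x^*$.

For $\alpha=2$, Assumption 3 follows from the other two.

A Newton-PCG algorithm runs in circles. Each circle has one exact Newton step, followed by steps in which the Newton equation is solved approximately by the preconditioned conjugate gradient (PCG) method. As in [11], an exact step and a PCG subiteration are charged, respectively,

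$$Q_N=\tfrac16n^3+\tfrac32n^2-\tfrac23n\qquad\text{and}\qquad Q_I=2n^2+6n+2$$

multiplicative operations. We put $Q=Q_I/Q_N$, so that $nQ\to12$.

Deng and Wang [4] proved a saving when Newton's method is precisely quadratically convergent. Zhong [11] allowed the two-sided condition

$$M_h\|x-x^*\|^{\alpha_h}\le\|N(x)-x^*\|\le M_l\|x-x^*\|^{\alpha_l},\qquad 2\le\alpha_l\le\alpha_h. \tag{1.2}$$

The algorithm of [11] has order $\alpha_l$ per step. Its cost ratio is at most $u^*(n,\alpha_h)$ provided that $\alpha_h$ is below a critical value $b_0$, where

$$u^*(n,\alpha)=\min_{K\ge0}\frac{1+Q\sum_{m=1}^K\big(\lfloor\alpha^m(\alpha-1)\rfloor+1\big)}{1+K}. \tag{1.3}$$

Since $u^*<1$ forces $\alpha(\alpha-1)Q<1$, we have $b_0=O(\sqrt n)$. Deng, Zhang and Zhong [5] showed under the standard assumptions that the gain in efficiency over Newton's method grows at least like $\ln n/\ln2$. Reusing one factorization to gain one order per solve is an old idea; see Shamanskii [10], Brent [2] and Forsgren [7].

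We improve the main theorem of [11] in three ways.

1. The left inequality of (1.2) is dropped. The new bound $\nu^*(n,\alpha)$ depends only on $\alpha=\alpha_l$, and the algorithm does not need to know $\alpha$ (Theorem 5.1).
2. The new bound is below $u^*(n,\alpha)$ whenever $u^*(n,\alpha)<1$, and the critical value rises to $(3/2)^{1/Q}$ (Theorems 2.1 and 2.2). For $n=1000$ it rises from $9.6$ to about $6\times10^{14}$. Costs are compared at equal accuracy, and a circle may use up to two more evaluations of $g$ and $H$ than Newton's method would.
3. For $n\ge100$ the new bound is the exact worst-case optimum over a class of deterministic methods with unlimited memory, which contains the Newton-PCG algorithms (Theorem 6.1).

The upper bound rests on the observation that a high Newton order forces the Hessian to be flat at $x^*$. An old factorization then gains order $\alpha/2$ per subiteration instead of $1$. For $\alpha=2$ this gives the familiar order $\sigma+2$ from $\sigma$ subiterations, and what is new in that case is the optimality.

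The lower bound uses the resisting oracle technique of Nemirovsky and Yudin [9]. Related bounds are known for second-order methods in high dimension [1] and for a single linear system [6]. Here the dimension is fixed and the run is infinite, and the order of Newton's method has to be controlled at every point near $x^*$.

## 2 A one-dimensional optimization problem

A circle with $\sigma$ subiterations costs $(1+\sigma Q)Q_N$, and it will be shown to have order

$$\lambda(\alpha,\sigma)=\alpha(1+\sigma/2).$$

This leads to the following problem over the nonnegative integers:

$$\nu^*(n,\alpha)=\min_{\sigma}\ \nu(\sigma),\qquad \nu(\sigma)=\frac{(1+\sigma Q)\ln\alpha}{\ln\lambda(\alpha,\sigma)}. \tag{2.1}$$

We also use

$$E(\alpha)=\frac{\ln\alpha}{\nu^*(n,\alpha)}=\max_\sigma\frac{\ln\lambda(\alpha,\sigma)}{1+\sigma Q}, \tag{2.2}$$

which increases with $\alpha$. Problem (2.1) can be solved explicitly.

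**Theorem 2.1** *The numbers*

$$\beta_\sigma=\frac2{\sigma+2}\Big(\frac{\sigma+3}{\sigma+2}\Big)^{\sigma+1/Q},\qquad\sigma=0,1,\dots,$$

*decrease strictly to zero. For $\alpha\ge2$, the smallest solution of (2.1) is $\sigma^*(\alpha)=\min\{\sigma:\beta_\sigma\le\alpha\}$. In particular $\sigma^*(\alpha)\le\sigma^*(2)$, and $\nu^*(n,\alpha)<1$ if and only if $\alpha<\beta_0=(3/2)^{1/Q}$.*

*Proof.* Let $d_\sigma=\ln\frac{\sigma+3}{\sigma+2}$. Cross-multiplication shows that $\nu(\sigma+1)<\nu(\sigma)$ if and only if

$$\ln\alpha<(\sigma+1/Q)d_\sigma-\ln(1+\sigma/2)=\ln\beta_\sigma.$$

Moreover $\ln\beta_{\sigma+1}-\ln\beta_\sigma=(\sigma+1+1/Q)(d_{\sigma+1}-d_\sigma)<0$, and $\beta_\sigma\to0$. Since $\nu(0)=1$, all the claims follow. ∎

**Theorem 2.2** *Let $\alpha\ge2$.*

*(i) $\nu^*(n,\alpha)$ is nondecreasing in $\alpha$.*

*(ii) $\nu^*(n,\alpha)\le u^*(n,\alpha)$, with strict inequality if $u^*(n,\alpha)<1$.*

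*(iii) As $n\to\infty$, $\nu^*(n,\alpha)=(1+o(1))\ln\alpha/(\ln\alpha+\ln n)$, uniformly in $\alpha$.*

*Proof.* (i) Each $\nu(\sigma)$ is nondecreasing in $\alpha$.

(ii) The choice $K=0$ in (1.3) gives $1=\nu(0)$. For $K\ge1$, let $\sigma$ be the sum in (1.3). Then $\sigma>\alpha^{K+1}-\alpha$, so $\lambda(\alpha,\sigma)\ge\alpha+\sigma>\alpha^{K+1}$. Hence $\nu(\sigma)<(1+\sigma Q)/(1+K)$.

(iii) For the upper bound take $\sigma=\lceil n/\ln n\rceil$. For the lower bound let $Q\le1/3$, so that $\ln\frac{\alpha}{2Q}>1$. Then $\lambda(\alpha,\sigma)\le\frac\alpha{2Q}(1+\sigma Q)$, and therefore $\ln\lambda(\alpha,\sigma)\le(1+\sigma Q)\ln\frac\alpha{2Q}$. ∎

## 3 Algorithm

The iterates of the current circle are denoted by $y_0,y_1,\dots$. We put $\pi(x)=-\ln\|g(x)\|$ and $\pi_m=\pi(y_m)$. The algorithm stops as soon as a gradient vanishes. As in [11], it estimates Newton's order from the observed progress. Here the estimate $a$ is kept from circle to circle and can only decrease.

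**Algorithm**

**Step 0.** Initial data: choose $x^0$ with $\|g(x^0)\|<1$. Set $y_0=x^0$ and $a=+\infty$.

**Step 1.** Exact Newton step: factorize $B=H(y_0)$ and compute $y_1=N(y_0)$. Replace $a$ by $\min\{a,\hat a_0\}$, where

$$\hat a_0=(\pi_1+\sqrt{\pi_0})/\pi_0.$$

**Step 2.** Plan of the circle: set $\bar a=\max\{a,2\}$, $\sigma=\sigma^*(\bar a)$, $J_1=2$ and $m=1$.

**Step 3.** Switch test: if $J_m=\sigma+2$, start a new circle from $y_m$ and go to Step 1.

**Step 4.** PCG step: set

$$J_{m+1}=\min\{\lfloor\bar aJ_m\rfloor,\ \sigma+2\},\qquad l_m=J_{m+1}-J_m.$$

Apply $l_m$ PCG subiterations to $H(y_m)s=-g(y_m)$, with preconditioner $B^{-1}$ and initial vector $0$. Set $y_{m+1}=y_m+s$. Replace $a$ by $\min\{a,\hat a_m\}$, where

$$\hat a_m=\max\Big\{\frac{\pi_{m+1}+\sqrt{\pi_0}}{\pi_m},\ \frac{2(\pi_{m+1}+\sqrt{\pi_0}-\pi_m)}{l_m\pi_0}\Big\}.$$

Increase $m$ by one and go to Step 3.

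Each step evaluates one gradient and one Hessian. The $l_m$ are positive and sum to $\sigma$. As in [11], the norms and scalar operations used in the tests are not counted.

We write $z_i$ for the starting point of circle $i$, and $a_i,\sigma_i$ for its values of $\bar a,\sigma$. We put $\lambda_i=\lambda(a_i,\sigma_i)$.

## 4 The convergence speed of the algorithm

Assumptions 1–3 hold throughout this section, and $C$ denotes constants independent of the points considered. The first lemma combines an integration along rays with a Landau-type interpolation.

**Lemma 4.1** *Near $x^*$, $\|H(x)-H(x^*)\|\le C\|x-x^*\|^{\alpha/2}$.*

*Proof.* Take $x^*=0$ and put $D(x)=H(x)x-g(x)=H(x)N(x)$. Then $\|D(x)\|\le C\|x\|^\alpha$. We have $\frac d{dt}[g(tx)/t]=D(tx)/t^2$, and $g(tx)/t\to H(0)x$ as $t\downarrow0$. Hence $G(x)=g(x)-H(0)x$ satisfies

$$\|G(x)\|\le\int_0^1\frac{\|D(tx)\|}{t^2}\,dt\le C\|x\|^\alpha.$$

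Let $v$ be a unit vector and $h=\|x\|^{\alpha/2}\le\|x\|$. By Assumption 2,

$$h\|(H(x)-H(0))v\|\le\|G(x+hv)\|+\|G(x)\|+Ch^2\le C\|x\|^\alpha.$$

Divide by $h$. ∎

**Lemma 4.2** *Fix $l\ge1$. Let $z$ be near $x^*$ and let $\|x-x^*\|\le\|z-x^*\|$. Let $x_+$ result from a PCG step at $x$ with $l$ subiterations and preconditioner $H(z)^{-1}$. Then*

$$\|x_+-x^*\|\le C\big(\|x-x^*\|^\alpha+\|x-x^*\|\,\|z-x^*\|^{l\alpha/2}\big).$$

*Proof.* Put $A=H(x)$ and $B=H(z)$. The PCG iterate minimizes the $A$-norm of the error over the preconditioned Krylov space [8, Ch. 2]. Comparison with the polynomial $(1-\mu)^l$ gives

$$\|x_+-N(x)\|_A\le\max_\mu|1-\mu|^l\,\|N(x)-x\|_A,$$

where $\mu$ ranges over the eigenvalues of $B^{-1}A$. By Lemma 4.1,

$$|1-\mu|\le\|B^{-1}\|\,\|A-B\|\le C\|z-x^*\|^{\alpha/2}.$$

The $A$-norms are uniformly equivalent to the Euclidean norm, and $\|N(x)-x\|\le C\|x-x^*\|$. Assumption 3 completes the proof. ∎

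**Theorem 4.1** *If $x^0$ is sufficiently close to $x^*$, the algorithm either stops at $x^*$ or converges to $x^*$. In the second case:*

*(i) the $a_i$ are nonincreasing, and $a_i\ge\alpha$;*

*(ii) $\pi(z_{i+1})\ge(1-o(1))\lambda_i\,\pi(z_i)$ as $i\to\infty$;*

*(iii) circle $i$ has fewer than $2+\log_\alpha\lambda_i$ steps.*

*Proof.* We always have $l_m\le\sigma^*(2)$. By Assumption 3 and Lemma 4.2, every step in a small enough ball around $x^*$ at least halves the error. This proves convergence.

Since $\pi(x)=-\ln\|x-x^*\|+O(1)$, there is also a constant $C_0$ such that, in each circle,

$$\pi_1\ge\alpha\pi_0-C_0,\qquad \pi_{m+1}\ge\min\{\alpha\pi_m,\ \pi_m+l_m\alpha\pi_0/2\}-C_0. \tag{4.1}$$

Shrink the ball so that $\sqrt{\pi(x)}\ge C_0$ in it.

(i) For $m\ge1$, a number $b$ satisfies $b\le\hat a_m$ if and only if

$$\pi_{m+1}+\sqrt{\pi_0}\ge\min\{b\pi_m,\ \pi_m+l_mb\pi_0/2\}. \tag{4.2}$$

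So (4.1) gives $\hat a_m\ge\alpha$ for all $m\ge0$. Thus $a\ge\alpha\ge2$ at all times, and (i) follows.

(ii) By (i), the $a_i$ are bounded and $a_{i+1}/a_i\to1$. In circle $i$ we have $a_{i+1}\le\hat a_m$, so (4.2) holds with $b=a_{i+1}$. We claim that

$$\pi_m/\pi_0\ge a_iJ_m/2-o(1).$$

For $m=1$ this follows from $a_i\le\hat a_0$ and $\pi_0\to\infty$. If it holds for $m$, then (4.2) gives

$$\pi_{m+1}/\pi_0\ge\frac{a_i}2\min\{a_iJ_m,\ J_m+l_m\}-o(1)=\frac{a_i}2J_{m+1}-o(1).$$

The number of steps in a circle is bounded, and the last $J_m$ equals $\sigma_i+2$. This proves (ii).

(iii) Suppose that the circle has $K\ge1$ PCG steps; the case $K=0$ is trivial. For $m<K$ we have $J_{m+1}>a_iJ_m-1$, so induction gives $J_m\ge a_i^{m-1}+1$ for $m\le K$. Since $J_K\le\sigma_i+1$, we obtain

$$a_i^K\le a_i\sigma_i<2\lambda_i\le a_i\lambda_i.$$

Hence $K+1<2+\log_{a_i}\lambda_i\le2+\log_\alpha\lambda_i$. ∎

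## 5 Efficiency comparison

Assumption 3 guarantees that Newton's method reaches accuracy $\varepsilon$ within $\log_\alpha\ln(1/\varepsilon)+O(1)$ steps. This count is exact when (1.2) holds with $\alpha_l=\alpha_h=\alpha$.

**Definition 5.1** *Let $W(\varepsilon)$ be the cost of the exact steps and PCG subiterations performed before an iterate within distance $\varepsilon$ of $x^*$ is obtained. The cost ratio of the run is*

$$\eta_\alpha=\limsup_{\varepsilon\downarrow0}\frac{W(\varepsilon)}{Q_N\log_\alpha\ln(1/\varepsilon)}.$$

If each step has order $\alpha$ on average, then $\eta_\alpha$ is at most the average cost per step divided by $Q_N$, which is the ratio used in [11]. In this notation, Theorems 4.1 and 5.1 of [11] give $\eta_{\alpha_l}\le u^*(n,\alpha_h)$ when $\alpha_h<b_0$.

**Theorem 5.1** *Under Assumptions 1–3, for every $n$ and every $x^0$ sufficiently close to $x^*$, the algorithm of Section 3 satisfies*

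$$\eta_\alpha\le\nu^*(n,\alpha).$$

*It reaches accuracy $\varepsilon$ with at most $(1+2\nu^*(n,\alpha)+o(1))\log_\alpha\ln(1/\varepsilon)$ evaluations of $g$ and $H$. In particular, if (1.2) holds and $u^*(n,\alpha_h)<1$, then*

$$\eta_{\alpha_l}\le\nu^*(n,\alpha_l)\le\nu^*(n,\alpha_h)<u^*(n,\alpha_h).$$

*Proof.* We may assume that the run is infinite. By the choice of $\sigma_i$ and Theorem 4.1(i), the cost of circle $i$ is at most

$$(1+\sigma_iQ)Q_N=\frac{Q_N\ln\lambda_i}{E(a_i)}\le\frac{Q_N\ln\lambda_i}{E(\alpha)}. \tag{5.1}$$

Put $S_i=\sum_{k<i}\ln\lambda_k$. Since $\lambda_k\ge2$, Theorem 4.1(ii) gives $\ln\pi(z_i)\ge(1-o(1))S_i$.

Let $i$ be the last index with $\|z_i-x^*\|>\varepsilon$. Then $S_i\le(1+o(1))\ln\ln(1/\varepsilon)$. The cost of a single circle is bounded, so (5.1) gives

$$W(\varepsilon)\le Q_NS_i/E(\alpha)+O(1).$$

By (2.2), this is the first claim.

Inequality (5.1) also gives $i\le S_i/E(\alpha)+O(1)$. By Theorem 4.1(iii), the number of steps is at most $S_i/\ln\alpha+2i+O(1)$, which is the second claim. The last claim follows from Theorem 2.2. ∎

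Table 5.1 compares the two bounds. The values of $u^*$ are recomputed from (1.3), and some differ from those printed in [11].

| $\alpha$ | $n=100$ | $n=200$ | $n=500$ | $n=1000$ |
|---|---|---|---|---|
| 2 | .56 (.64) | .44 (.49) | .33 (.35) | .27 (.28) |
| 3 | .73 (.90) | .59 (.70) | .46 (.54) | .38 (.44) |
| 5 | .85 (1) | .73 (1) | .58 (.75) | .50 (.63) |
| 10 | .94 (1) | .83 (1) | .70 (1) | .61 (1) |
| critical value | 35.7 (3.4) | $1.1\times10^3$ (4.7) | $2.7\times10^7$ (7.0) | $5.8\times10^{14}$ (9.6) |

Table 5.1: $\nu^*(n,\alpha)$ and $\beta_0$, with $u^*(n,\alpha)$ and $b_0$ in parentheses

**Remark 5.1** If $\alpha$ is known, part of the gain is available with no extra evaluations. Use $K$ PCG steps with $l_m=\lceil2\alpha^{m-1}(\alpha-1)\rceil$. Lemma 4.2 gives (4.1) again, and hence $\pi_m\ge\alpha^m\pi_0-O(1)$. A circle of $K+1$ steps thus has order $\alpha^{K+1}$, as in [11], and no $l_m$ exceeds the corresponding term of (1.3). There is a saving as soon as $\lceil2(\alpha-1)\rceil Q<1$, that is, for $\alpha$ up to about $n/24$.

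## 6 Optimality of the cost ratio

We now allow unlimited memory and free computation, and charge only for information about $f$.

**Definition 6.1** *A method is a deterministic rule, which may depend on $n$ and $\alpha$, for making calls $t=1,2,\dots$. In call $t$ it names an approximation $\hat x_t$, a point $x_t$ and a vector $v_t$, with $\hat x_1=x_1=x^0$. It receives $f(x_t)$, $g(x_t)$ and $H(x_s)v_t$ for all $s\le t$. It then completes the call in one of two ways:*

*(F) it receives the matrices $H(x_s)$, $s\le t$, and the call costs $Q_N$;*

*(S) it names a vector $w_t$, receives the numbers $w_t^TH(x_s)w_t$, $s\le t$, and the call costs $Q_I$.*

*$W(\varepsilon)$ is the total cost of the calls made before an approximation within distance $\varepsilon$ of $x^*$ is named.*

An exact Newton step is a call of type (F). A PCG subiteration with search direction $w$ is a call of type (S). The number $w^THw$ determines the next trial point, and the following call supplies both $Hw$ and the gradient at that point. Solves with a known matrix are free.

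So the algorithms of [11] and of Section 3 are methods in this sense, at the prices used above. Algorithms that process the entries of $H$ in other ways at other prices, such as factorization by fast matrix multiplication [3], are not covered.

**Theorem 6.1** *Let $n\ge100$ and $\alpha\ge2$. There are positive constants $\delta_0,L,M_h,M_l$, depending only on $n$ and $\alpha$, with the following property. For every method, every $x^0$ and every $\delta\in(0,\delta_0]$, there is a strongly convex $f$ with minimizer $x^*$ such that:*

*(i) $\|x^0-x^*\|\le2\delta$;*

*(ii) in the unit ball around $x^*$, $\frac12I\preceq H\preceq LI$, $H$ is $L$-Lipschitz, and (1.2) holds with $\alpha_l=\alpha_h=\alpha$;*

*(iii) the run on $f$ satisfies*

$$\liminf_{\varepsilon\downarrow0}\frac{W(\varepsilon)}{Q_N\log_\alpha\ln(1/\varepsilon)}\ge\nu^*(n,\alpha).$$

*Proof.* We construct $f$ while the method runs. A constant $R\ge8$ will be chosen large, and then $\delta_0$ small. Constants $C$ depend only on $n$ and $\alpha$.

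**1. Blocks and scales.** Let $T=\lfloor n/4\rfloor$, $t_0=0$ and $t_1=1$. For $i\ge1$, let $t_{i+1}$ be the first $t>t_i$ such that call $t$ is of type (F) or $t=t_i+T$. *Block $i$* consists of the calls $t_i<t\le t_{i+1}$. Let it have $\sigma_i+1\le T$ calls. All of them, except possibly the last, are of type (S).

Put $r_0=1$, $\rho_1=\delta$ and, for $i\ge1$,

$$r_i=\rho_{t_i},\qquad\delta_i=2^{-i}\delta,\qquad h_i=\delta_ir_i^{\alpha/2}.$$

For $t$ in block $i$, put

$$\rho_t=\delta_ir_i^\alpha\ \text{ if }t=t_i+1,\qquad\rho_t=h_i\rho_{t-1}\ \text{ otherwise}.$$

Then $\rho_{t+1}\le\delta\rho_t$ and $r_i\le r_{i-1}^\alpha$. Both $\rho_t$ and the block containing $t$ are determined before call $t$ is answered.

**2. Quadratic models.** We define quadratics $q_t$ with Hessians $A_t$ and minimizers $c_t$. Choose $c_1$ with $\|c_1-x^0\|=\delta$, and let $q_1(x)=\frac12\|x-c_1\|^2$.

For $t$ in block $i$, write $z=c_{t_i}$ and $y=x-z$. Once $\hat x_t,x_t,v_t$ are named, choose a unit vector $e_t$ orthogonal to the vectors

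- $x_s-z$, for $t_{i-1}<s\le t$;
- $v_s$, for $t_i<s\le\min\{t,\,t_i+T-1\}$;
- $w_s$, for $t_i<s<t$;
- $c_{t-1}-z$.

This is possible because there are at most $2T+2(T-1)+1<n$ of them. Choose the sign of $e_t$ so that $e_t^T(\hat x_t-z)\le0$. Set $q_t=q_{t-1}+p_t$, where

$$p_t=\begin{cases}-\rho_t\,e_t^Ty,&t=t_i+1,\\[2pt]-\gamma_t\,(e_{t-1}^Ty)(e_t^Ty),&\text{otherwise},\end{cases}\qquad\gamma_t=\frac{\rho_t}{e_{t-1}^T(c_{t-1}-z)}.$$

In both cases $\nabla q_t(c_{t-1})=-\rho_te_t$. By induction on $t$,

$$0<\gamma_t\le2h_i,\quad\|A_t-I\|\le4T\delta\le\tfrac1{20},\quad c_t=c_{t-1}+\rho_tA_t^{-1}e_t,\quad e_t^T(c_t-z)\ge0.9\rho_t.$$

Here each relation follows from the preceding ones, and the last gives the bound on $\gamma_{t+1}$ within the block.

Consequently $c_t$ converges to a point $x^*=c_\infty$, and

$$\|c_s-c_t\|\le2\rho_{t+1}\qquad(t\le s\le\infty). \tag{6.1}$$

This gives (i). The choice of $e_t$ also shows that $x_t$ and $\hat x_t$ are at distance at least $0.9\rho_t$ from $c_t$. Therefore

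$$\|x_t-c_s\|\ge\rho_t/2,\qquad\|\hat x_t-c_s\|\ge\rho_t/2\qquad(t\le s\le\infty). \tag{6.2}$$

**3. The function.** Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $t$ in block $i$, put

$$\chi_{\rm in}=\chi(8\|y\|/r_i),\qquad\chi_{\rm out}=\chi(8\|y\|/r_{i-1}),\qquad\tau=r_i^{\alpha/2-1}\le1.$$

If $t=t_i+1$, let $\psi_t=\chi_{\rm in}p_t$. Otherwise let

$$\psi_t=\big[\chi_{\rm out}-(\chi_{\rm out}-\chi_{\rm in})\kappa\big]p_t,\qquad\kappa=\chi\Big(\frac{(e_{t-1}^Ty)^2+(e_t^Ty)^2}{\tau^2\|y\|^2}\Big).$$

In both cases $\psi_t$ is smooth and equals $p_t$ for $\|y\|\le r_i/8$. The factor $\kappa$ switches the perturbation off in a narrow cone that contains the recent call points.

To make the order of Newton's method exactly $\alpha$, we add radial terms. Let $\phi(x)=\|x\|^{\alpha+1}$ and, for $t\ge2$,

$$\chi_t=\chi\big(\|x-c_t\|/(R\rho_t)\big),\qquad\theta_t=\chi_t\,[\phi(x-c_t)-\phi(x-c_{t-1})].$$

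Call $t$ is answered with the function

$$f_t=q_1+\phi(x-c_1)+\sum_{s=2}^t(\psi_s+\theta_s).$$

The final function is

$$f=q_1+\Psi+\Phi,\qquad\Psi=\sum_{t\ge2}\psi_t,\qquad\Phi=\phi(x-c_1)+\sum_{t\ge2}\theta_t.$$

Part 5 shows that $\Psi$ converges in $C^3$. Near any point other than $x^*$, only finitely many $\theta_t$ are nonzero.

**4. The answers are those of $f$.** Let $s<t$, with $t$ in block $i$. We show that $\theta_t$ and $\psi_t$ change nothing that was returned in call $s$. That call involves only the points $x_k$ with $k\le s$.

By (6.2), $\theta_t$ vanishes near all these points if $\delta<1/(4R)$.

Next, $\psi_t$ vanishes near every $x_k$ with $k\le t_i$. Indeed, $\chi_{\rm in}=0$ near such a point by (6.2), which settles the case $t=t_i+1$. In the other case there are two possibilities:

- if $k\le t_{i-1}$, then also $\chi_{\rm out}=0$ near $x_k$;
- if $t_{i-1}<k\le t_i$, then $x_k-z$ is orthogonal to $e_{t-1}$ and $e_t$, so $\kappa=1$ near $x_k$.

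It remains to consider $t_i<k\le s<t$. Then call $s$ is of type (S), and both linear factors of $p_t$ vanish at $x_k$. So $\psi_t$ and $\nabla\psi_t$ vanish at $x_k$, and $\nabla^2\psi_t(x_k)$ is a multiple of $e_{t-1}e_t^T+e_te_{t-1}^T$. This matrix annihilates $v_s$. Its quadratic form vanishes at $w_s$, because $e_t\perp w_s$.

Thus the run we have constructed is the run of the method on $f$.

**5. Estimates for $\Psi$.** Write $d=\|x-x^*\|$ and

$$\mathcal DF(x)=\nabla^2F(x)(x-x^*)-\nabla F(x)+\nabla F(x^*).$$

The operator $\mathcal D$ is linear and annihilates polynomials of degree at most two. We claim that, for $t$ in block $i$,

$$\|\psi_t\|_{C^3}\le C\delta_i,\qquad\|\mathcal D\psi_t(x)\|\le C\delta_id^\alpha. \tag{6.3}$$

By (6.1), $\|x^*-z\|\le2\delta_ir_i^\alpha\le r_i/16$. So $\mathcal D\psi_t=0$ on the ball $\|y\|\le r_i/8$, and outside this ball $d\ge\|y\|/2\ge r_i/16$.

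If $t=t_i+1$, then $\psi_t$ is supported in $\|y\|\le r_i/4$, and $\|\nabla^k\psi_t\|\le C\delta_ir_i^{\alpha+1-k}$ for $k\le3$. This gives (6.3).

Otherwise put $\Omega=\kappa p_t$, so that $\psi_t=\chi_{\rm out}(p_t-\Omega)+\chi_{\rm in}\Omega$. On the support of $\kappa$, both linear factors of $p_t$ are at most $\sqrt2\,\tau\|y\|$ in absolute value, and $\|\nabla^k\kappa\|\le C(\tau\|y\|)^{-k}$. Hence

$$\|\nabla^k\Omega\|\le Ch_i(\tau\|y\|)^{2-k}\qquad(0\le k\le3).$$

The $k$-th derivatives of $\chi_{\rm in}$ and $\chi_{\rm out}$ are at most $C\|y\|^{-k}$. It follows that the derivatives of $\psi_t$ of order at most two are bounded by $Ch_i$. The third derivative vanishes for $\|y\|<r_i/8$, and elsewhere it is bounded by $Ch_i/(\tau r_i)=C\delta_i$. This is the first part of (6.3).

Both $p_t$ and $\Omega$ are homogeneous of degree two in $y$. Euler's identity therefore gives

$$\nabla^2\psi_t\,y-\nabla\psi_t=\nabla\big(y^T\nabla\psi_t-2\psi_t\big)=\nabla\big[(y^T\nabla\chi_{\rm out})(p_t-\Omega)\big]+\nabla\big[(y^T\nabla\chi_{\rm in})\Omega\big].$$

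The first term on the right is supported in $r_{i-1}/8\le\|y\|\le r_{i-1}/4$. It is bounded by $Ch_ir_{i-1}\le C\delta_ir_{i-1}^\alpha$, because

$$r_i^{\alpha/2}\le r_{i-1}^{\alpha^2/2}\le r_{i-1}^{\alpha-1}.$$

The second term is supported in $r_i/8\le\|y\|\le r_i/4$ and is bounded by $Ch_i\tau r_i=C\delta_ir_i^\alpha$. So both terms are at most $C\delta_id^\alpha$.

Finally, $\mathcal D\psi_t$ differs from the left side by $\nabla\psi_t(x^*)-\nabla^2\psi_t(x)(x^*-z)$. This has norm at most $Ch_i\|x^*-z\|\le C\delta_ir_i^\alpha$, which completes the proof of (6.3).

Each block has at most $T$ terms, so summation gives

$$\|\Psi\|_{C^3}\le C\delta,\qquad\|\mathcal D\Psi(x)\|\le C\delta d^\alpha. \tag{6.4}$$

Since $\psi_t=p_t$ near $x^*$, we also have $\nabla(q_1+\Psi)(x^*)=\lim_tA_t(x^*-c_t)=0$.

**6. Estimates for $\Phi$, and proof of (ii).** Put $\chi_1=1$ and $\omega_t=\chi_t-\chi_{t+1}$. For small $\delta$, $\chi_t=1$ on a neighborhood of the support of $\chi_{t+1}$. Hence, away from $x^*$, the $\omega_t$ form a partition of unity, at most two of them are nonzero near any point, and $\|\nabla^k\omega_t\|\le Cd^{-k}$. Summation by parts gives

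$$\Phi=\sum_{t\ge1}\omega_t\,\phi(x-c_t)\quad(x\ne x^*),\qquad\Phi(x^*)=0.$$

On the support of $\omega_t$ we have $d\ge R\rho_{t+1}/2$. By (6.1), $\|c_t-x^*\|\le4d/R\le d/2$ there. The mean value theorem and the product rule now give

$$\|\nabla^k[\Phi-\phi(\cdot-x^*)](x)\|\le(C/R)\,d^{\alpha+1-k}\qquad(x\ne x^*,\ 0\le k\le3). \tag{6.5}$$

So $\Phi$ is $C^2$, $\nabla\Phi(x^*)=0$, and $\nabla^2\Phi$ is $C$-Lipschitz in the unit ball around $x^*$.

A direct computation gives

$$\nabla^2\phi(x-x^*)\succeq(\alpha+1)d^{\alpha-1}I,\qquad\mathcal D[\phi(\cdot-x^*)](x)=(\alpha^2-1)d^{\alpha-1}(x-x^*).$$

Choose $R$ large and then $\delta_0$ small. By (6.4) and (6.5), $H\succeq\frac12I$ everywhere, $g(x^*)=0$, and

$$d^\alpha\le\|\mathcal Df(x)\|\le Cd^\alpha.$$

In the unit ball, $H$ is bounded and Lipschitz with constant $C$. Since $N(x)-x^*=H(x)^{-1}\mathcal Df(x)$, (ii) follows.

**7. The cost of a block.** Let $\Lambda_i=\lambda(\alpha,\sigma_i)$. We claim that block $i$ costs at least $Q_N\ln\Lambda_i/E(\alpha)$.

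If its last call is of type (F), it costs $(1+\sigma_iQ)Q_N$, and the claim follows from (2.2).

Otherwise it costs $TQ\,Q_N$, and $\Lambda_i=\alpha(T+1)/2$. For $n\ge100$ we have

$$nQ=\frac{12n^2+36n+12}{n^2+9n-4}\ge11.3,\qquad T\ge\frac{0.97\,n}4,$$

so $TQ\ge2.74$. Let $s=\lfloor T/4\rfloor$. Then $1+sQ\le0.615\,TQ$. Moreover

$$\ln(s+2)\ge\ln\frac{T+5}4\ge0.615\ln(T+1).$$

The last inequality holds at $T=25$, and the difference of its two sides increases for $T\ge25$. By (2.2) with $\sigma=s$,

$$TQ\,E(\alpha)\ge\frac{\ln(\alpha/2)+\ln(s+2)}{0.615}\ge\ln\frac{\alpha(T+1)}2.$$

This proves the claim.

**8. Proof of (iii).** The definition of the scales gives $r_{i+1}=\delta_i^{\sigma_i+1}r_i^{\Lambda_i}$. Put $\ell_i=\ln(1/r_i)$. Then $\ell_i\ge2^{i-1}\ell_1$, and

$$\ln\ell_{i+1}\le\ln\ell_i+\ln\Lambda_i+T\ln(1/\delta_i)/\ell_i.$$

The last term is summable in $i$, and the $\Lambda_i$ are bounded. Therefore

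$$\ln\ell_{i+1}\le\sum_{j<i}\ln\Lambda_j+O(1).$$

Let $\varepsilon$ be small. If no approximation is within distance $\varepsilon$ of $x^*$, then $W(\varepsilon)=\infty$. Otherwise let the first such approximation be $\hat x_t$, with $t$ in block $i$. By (6.2), $\varepsilon\ge\rho_t/2\ge r_{i+1}/2$. All the blocks $j<i$ have been paid for, so part 7 gives

$$\ln\ln(1/\varepsilon)\le\sum_{j<i}\ln\Lambda_j+O(1)\le E(\alpha)W(\varepsilon)/Q_N+O(1).$$

By (2.2), this is (iii). ∎

Theorems 5.1 and 6.1 show that, for $n\ge100$, the best worst-case cost ratio among the methods of Definition 6.1 is exactly $\nu^*(n,\alpha)$. Such a method can guarantee a saving over Newton's method if and only if $\alpha<(3/2)^{1/Q}$. The hard functions satisfy (1.2) with $\alpha_l=\alpha_h$, so the two-sided condition of [11] does not permit a better bound.
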